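# Learning Competitive Equilibria of the Aiyagari Model: A Sharp Threshold in Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the competitive equilibrium of the Aiyagari model can be learned from $M$ observed income transitions when the income process is an unknown finite Markov chain. Households have relative risk aversion $\sigma$ and discount factor $\beta$. Firms have capital share $\alpha$, and capital depreciates at rate $\delta$. We prove that the equilibrium is uniformly learnable if and only if
$$\sigma\le\sigma_\star:=1+\frac{\log\beta}{\log(1-(1-\alpha)\delta)}.$$
Below this threshold the minimax error is of order $M^{-1/\max\{2,1+\sigma\}}$. It is attained without regularization and without any contraction or mixing assumption. Above the threshold, a known income floor $\eta$ restores learnability, and the sample size required grows as $\eta^{-(\sigma-\sigma_\star)}$, with a sharp exponent. We also prove that the equilibrium is unique for every income process on an explicit range of risk aversion extending beyond one. At Aiyagari's calibration, uniqueness holds for $\sigma\le4/3$, and $\sigma_\star\approx1.78$.

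## 1 Introduction

Quantitative work with heterogeneous agent models usually has two steps. An income process is estimated from household data, and the equilibrium of the estimated economy is then computed. The benchmark is the model of Aiyagari (1994), in which households save against uninsurable income risk and firms rent their savings. The procedure is meaningful only if a finite sample pins down the equilibrium of the true economy.

Xu et al. (2023) gave a finite-sample guarantee for such models by combining fitted $Q$-iteration with convex regression. Their framework allows many state variables, but it does not settle the question for the Aiyagari model itself, for three reasons. 1) Its target is an entropy-regularized equilibrium. 2) It assumes that the aggregation map is known and that the equilibrium map is a contraction. Both maps depend on the unknown income process, and the model can have several equilibria (Walsh, 2026). 3) It requires bounded Lipschitz utility, which excludes logarithmic and power utility near zero consumption.

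The last restriction turns out to be decisive. When marginal utility is unbounded, an event too rare to appear in the sample can still govern aggregate saving. We determine exactly when this prevents learning, and how much it slows learning otherwise.

**Our contributions.** We work with the one-asset model and its unregularized equilibrium.

- We show that $\sigma_\star$ is the exact boundary of learnability. Above it, every estimator has worst-case error bounded away from zero at every sample size.
- Below $\sigma_\star$ we find the minimax rate and an algorithm that attains it. The rate is $M^{-1/2}$ for $\sigma\le1$ and $M^{-1/(1+\sigma)}$ for $1<\sigma<\sigma_\star$. The number $1+\sigma$ is the coefficient of relative prudence.
- Above $\sigma_\star$ we find the exact exponent with which the sample size must grow as the lowest income tends to zero.
- We prove a lower bound on the slope of capital supply that holds for all income processes. It extends the uniqueness theorem of Light (2020) beyond $\sigma\le1$ and turns market-clearing guarantees into guarantees on the interest rate.

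**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_\pm=\max\{\pm z,0\}$. The Hellinger distance is given by $H(Q,\widehat Q)^2=\sum_\omega\big(Q(\omega)^{1/2}-\widehat Q(\omega)^{1/2}\big)^2$. Unless stated otherwise, constants hidden in $\lesssim$ and $\gtrsim$ depend only on $(\alpha,\beta,\delta,\sigma)$ and on the number $\overline R$ fixed in Section 2.2.

## 2 Preliminary

### 2.1 Heterogeneous agent model

Fix $\alpha,\beta,\delta\in(0,1)$ and $\sigma>0$. An *income process* is a pair $(y,\Pi)$. The vector $y\in(0,1]^n$ lists the labor endowments, and $\Pi$ is a probability distribution on $[n]^2$ whose two marginals are equal to some $\pi$. It defines a stationary Markov chain $(i_t)$ with transition matrix $P_{ij}=\Pi_{ij}/\pi_i$. Rows with $\pi_i=0$ play no role and are taken to be uniform. Aggregate labor is $L=\sum_i\pi_iy_i$.

**Households.** Utility satisfies $u'(c)=c^{-\sigma}$. By homogeneity, we measure all quantities in units of the wage. Given a gross return $R\in(1-\delta,1/\beta)$, a household maximizes $\mathbb E\sum_{t\ge0}\beta^tu(c_t)$ subject to
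$$c_t+a_t=x_t:=Ra_{t-1}+y_{i_t},\qquad a_t\ge0.$$
Savings have a unique stationary law given $\Pi$ (Lemma C.2). Its mean is the capital supply $A(R)$, and mean consumption is $C(R)=L+(R-1)A(R)$.

**Firms.** With Cobb–Douglas production, capital demand in wage units is
$$D(R)=\frac{\alpha L}{(1-\alpha)(R-1+\delta)}.$$

**Definition 2.1 (Competitive equilibrium).** The excess supply is $Z=A-D$. A stationary competitive equilibrium is a return $R^\star\in(1-\delta,1/\beta)$ with $Z(R^\star)=0$.

Put $\underline R=1-(1-\alpha)\delta$. Substituting $A=D+Z$ into the formula for $C$ gives
$$C=\frac{R-\underline R}{\alpha}\,D+(R-1)Z.\tag{1}$$
Since $C>0$, we have $Z(R)<0$ for $R\le\underline R$. Every equilibrium therefore exceeds $\underline R$.

Two functions of $R$ appear throughout:
$$\gamma=(\beta R)^{1/\sigma}<1,\qquad q=\gamma/R=(\beta R^{1-\sigma})^{1/\sigma}.$$
When $q<1$, it is the fraction of wealth saved by a household with no future income. The function $q$ is monotone, with $q(1/\beta)=\beta$ and $q(\underline R)^\sigma=\underline R^{\,\sigma_\star-\sigma}$. Hence $q<1$ on all of $[\underline R,1/\beta]$ exactly when $\sigma<\sigma_\star$.

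### 2.2 Learning goal

The learner knows $(\alpha,\beta,\delta,\sigma,y)$ and observes $M$ independent pairs $(i,j)\sim\Pi$, that is, a two-period income panel. The learner does not observe optimal household choices.

Fix $\overline R\in[1,1/\beta)$. For $\eta\in[0,1]$, let $\mathcal P_n(\eta)$ be the set of $n$-state income processes with $\min_iy_i\ge\eta$ and $Z(\overline R)\ge0$. Taking $\eta=0$ allows all positive incomes. The condition on $Z$ places an equilibrium in $(\underline R,\overline R]$. Some condition of this kind is needed, since a riskless economy has no equilibrium below $1/\beta$. The minimax market-clearing error is
$$\mathfrak R_M(\eta)=\inf_{\widehat R}\ \sup_{(y,\Pi)\in\mathcal P_n(\eta)}\mathbb E\,|Z(\widehat R)|,$$
where $\widehat R$ ranges over all estimators with values in $[\underline R,\overline R]$.

## 3 A Model-Based Learning Algorithm

The algorithm fits a stationary chain and then brackets a zero of the fitted excess supply. Bracketing needs only a change of sign, so it also works when there are several equilibria.

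**Algorithm 1 (Hellinger projection and bisection).**

1. Let $\Pi_M$ be the empirical distribution of the data. Choose $\widehat\Pi$ to minimize $H(\Pi_M,\cdot)$ over distributions with equal marginals.
2. Let $\widehat Z$ be the excess supply of $(y,\widehat\Pi)$. Let $\widetilde Z$ denote any evaluation of $\widehat Z$ with error at most $1/M$.
3. Set $R_-=\underline R+\iota$ and $R_+=\overline R$. Here $\iota=0$, except that $\iota=\frac12(1-\underline R)\min\{1,(n^2/M)^{1/(3+3\sigma)}\}$ when $\sigma=\sigma_\star$.
4. If $\widetilde Z(R_+)\le2/M$, return $R_+$. If $\widetilde Z(R_-)\ge-2/M$, return $R_-$.
5. Let $R=(R_-+R_+)/2$. If $|\widetilde Z(R)|\le2/M$, return $R$. Otherwise replace $R_+$ by $R$ if $\widetilde Z(R)>0$, replace $R_-$ by $R$ if not, and repeat this step.

Step 1 is a convex program. Step 2 solves a fully specified savings problem and uses no further data, so we treat its solver as a black box. Step 5 maintains $\widehat Z(R_-)<-1/M$ and $\widehat Z(R_+)>1/M$. It terminates because $\widehat Z$ is uniformly continuous on $[\underline R,\overline R]$.

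## 4 Theoretical Results

Define
$$p=1+\sigma,\qquad \nu=\frac1{\max\{2,p\}},$$
and, wherever $q<1$,
$$\theta(R)=\Big(1-\frac1\sigma\Big)_+\frac{q}{1-q},\qquad\Gamma(R)=\frac{\sigma p}{4}\,\theta(R)^2.$$

We begin with uniqueness. The condition below involves only preferences and technology, so it can be checked without knowing the income process. The proof is in Appendix B.1.

**Theorem 4.1 (Unique equilibrium).** *Suppose that $\sigma<\sigma_\star$ and*
$$\Gamma(R)\,(R-\underline R)(R-1+\delta)<\alpha(1-\delta)\qquad\text{for all }R\in[\underline R,1/\beta].\tag{U}$$
*Then every income process has at most one equilibrium. If $R^\star$ is an equilibrium, then $|R-R^\star|\lesssim|Z(R)|/L$ for all $R\in[\underline R,1/\beta)$.*

Condition (U) is automatic for $\sigma\le1$. Since $\Gamma\to0$ uniformly as $\sigma\downarrow1$, it also holds on an interval of values above one, for every $(\alpha,\beta,\delta)$. When $\sigma>1$, individual savings can fall as $R$ rises. The proof shows that the aggregate nevertheless satisfies $(RA)'\ge-\Gamma C$ in integrated form.

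The next two theorems are the main results, and neither assumes uniqueness. Their upper bounds hold for all $n$ and $\overline R$ and are attained by Algorithm 1. Their lower bounds hold once $n$ is large enough and $\overline R$ is close enough to $1/\beta$, with requirements that do not depend on $M$. The proofs are in Appendices B.3 and B.4.

**Theorem 4.2 (Sharp threshold and minimax rate).**

*(a) If $\sigma<\sigma_\star$, then $M^{-\nu}\lesssim\mathfrak R_M(0)\lesssim(n^2/M)^{\nu}$.*

*(b) If $\sigma=\sigma_\star$, then $M^{-\nu}\lesssim\mathfrak R_M(0)\lesssim(n^2/M)^{\nu/3}$.*

*(c) If $\sigma>\sigma_\star$, then $\mathfrak R_M(0)\gtrsim1$ for all $M$.*

**Theorem 4.3 (Learning with an income floor).** *Let $\sigma>\sigma_\star$. For $\eta\in(0,1]$,*
$$\mathfrak R_M(\eta)\lesssim\left(\frac{n^2\,\eta^{-(\sigma-\sigma_\star)}\log(e/\eta)}{M}\right)^{1/(2\sigma)}.$$
*In particular, $\mathfrak R_M(M^{-b})\to0$ if $0\le b<1/(\sigma-\sigma_\star)$. Conversely, if $b>1/(\sigma-\sigma_\star)$ and $n$ is large enough depending on $b$, then $\liminf_{M}\mathfrak R_M(M^{-b})>0$.*

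All the lower bounds remain valid when the loss is the distance from $\widehat R$ to the set of equilibria. Under (U), Theorems 4.1 and 4.2 give
$$\mathbb E|\widehat R-R^\star|\lesssim L^{-1}(n^2/M)^{\nu},$$
so Algorithm 1 also estimates the interest rate at the optimal rate in $M$.

To see where the exponent comes from, consider a household that is just indifferent about saving. An unobserved chance $\varepsilon\approx1/M$ of losing its income for one period makes it save an amount $a$ with $a\approx\varepsilon a^{-\sigma}$. This gives $a\approx M^{-1/(1+\sigma)}$. The following theorem, proved in Appendix B.2, shows that when $q<1$ and $\sigma\ge1$ no statistically small perturbation has an effect of larger order.

**Theorem 4.4 (Stability of excess supply).** *Let $(y,\Pi)$ and $(y,\widehat\Pi)$ have excess supplies $Z$ and $\widehat Z$. Put $H=H(\Pi,\widehat\Pi)$, and let $R\in[\underline R,\overline R]$.*

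*(a) If $q(R)<1$, then $|Z(R)-\widehat Z(R)|\lesssim(1-q)^{-2}H^{2\nu}$.*

*(b) If $\sigma>\sigma_\star$ and $\min_iy_i\ge\eta>0$, then $|Z(R)-\widehat Z(R)|\lesssim\big(\eta^{-(\sigma-\sigma_\star)}\log(e/\eta)\,H^2\big)^{1/(2\sigma)}$.*

The constants do not depend on the number of states or on how fast the chains mix. In part (a) they do not depend on the lowest income either.

## 5 A Calibrated Example

Take the values of Aiyagari (1994): $\beta=0.96$, $\alpha=0.36$ and $\delta=0.08$. Then $\underline R=0.9488$ and $\sigma_\star\approx1.777$.

We verify (U) for $1<\sigma\le4/3$. Since $1/q-1\ge\log(1/q)$,
$$\theta(R)\le\frac1{\log(R/\beta^{1/(\sigma-1)})}\le\frac1{\log(R/\beta^3)}.$$
The left side of (U) is therefore at most
$$\frac79\cdot\frac{R-\underline R}{\log(R/\beta^3)}\cdot\frac{R-(1-\delta)}{\log(R/\beta^3)}.$$
For $R\ge z>\beta^3$, both $(R-z)/(R-\beta^3)$ and $(R-\beta^3)/\log(R/\beta^3)$ are nonnegative and increasing. As $\beta^3<1-\delta<\underline R$, the displayed bound is largest at $R=1/\beta$. There it is less than $0.330$, while $\alpha(1-\delta)=0.3312$.

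| Risk aversion | Minimax error | Uniqueness for all income processes |
|---|---|---|
| $\sigma\le1$ | $M^{-1/2}$ | Yes (Light, 2020) |
| $1<\sigma\le4/3$ | $M^{-1/(1+\sigma)}$ | Yes (Theorem 4.1) |
| $4/3<\sigma<\sigma_\star$ | $M^{-1/(1+\sigma)}$ | Not claimed |
| $\sigma>\sigma_\star$ | Bounded away from zero | Not claimed |

Aiyagari considered $\sigma\in\{1,3,5\}$. The last two values lie above the threshold, and their exponents in Theorem 4.3 are about $1.22$ and $3.22$.

## 6 Related Work

Xu et al. (2023) pose the learning problem studied here. Under the assumptions recalled in Section 1, they state a rate of $\widetilde O(M^{-4/(d+4)})$ in state-action dimension $d$. Their contraction argument follows earlier work on learning mean-field games (Guo et al., 2019). Huang, Yardim and He (2024) obtain statistical guarantees without contraction, for bounded rewards.

Açıkgöz (2018) proves existence of equilibrium in the Aiyagari model. Uniqueness for risk aversion at most one is due to Light (2020) and, in continuous time, Achdou et al. (2022). Light and Weintraub (2022) suggest weakening this restriction, and Toda and Walsh (2024) survey the subject. Pröhl (2018) studies uniqueness of recursive equilibria with aggregate risk, allowing higher risk aversion. Walsh and Young (2024) find multiple steady states numerically. To our knowledge, Theorem 4.1 is the first steady-state uniqueness result for $\sigma>1$ that covers every finite Markov income process.

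The work closest to our impossibility result is Walsh (2026), which gives the first proof of multiplicity. His Proposition 3.1 and Theorem 3.2 show that a persistent state of very low income creates an equilibrium near $\underline R$. His parameter condition becomes $\sigma>\sigma_\star$ as persistence tends to one, and inequality (10) below is his argument with the probability of the event tracked. That paper does not consider estimation or prove stability below the threshold.

The condition $q<1$ is the return impatience condition of buffer-stock theory (Carroll, 2004). Ma and Toda (2021) connect its failure to vanishing marginal propensities to consume. The bounds in Lemma C.1(i) are familiar from that literature (see Carroll and Kimball, 1996), and Farhi, Olivi and Werning (2022) linearize savings problems under adjusted probabilities. Prudence was introduced by Kimball (1990). Geweke (2001) and Weitzman (2007) stress the sensitivity of power utility to uncertain tails. On the statistical side, we use minimum Hellinger estimation (Beran, 1977) and the link between Hellinger moduli and minimax rates (Donoho and Liu, 1991).

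## 7 Conclusion

One explicit number decides whether income data determine the Aiyagari equilibrium uniformly over income processes. Below it, estimating the process and solving the fitted model is rate optimal. Above it, every method needs outside information, such as a bound on the worst income. We have not determined the exact rate at $\sigma=\sigma_\star$, the optimal dependence on $n$, or the largest range of risk aversion on which uniqueness holds.

## A Clarification of Notation

Most calculations take place in a finite-horizon problem. Fix initial cash $x_0>0$ and a law $Q$ of $(i_1,\dots,i_T)$, which need not be Markov. The household maximizes $\mathbb E\sum_{t=0}^T\beta^tu(c_t)$, so $a_T=0$. A *node* is a history of positive probability. It is *free* if $a_t>0$ there, and *constrained* otherwise. Define
$$\widetilde{\mathbb E}_t[X]=\beta R\,\mathbb E_t\big[(c_t/c_{t+1})^\sigma X\big].$$
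The Euler condition says that $\widetilde{\mathbb E}_t[1]\le1$, with equality at free nodes. Iterating it gives
$$(\beta R)^t\,\mathbb E[c_t^{-\sigma}]\le c_0^{-\sigma}.\tag{2}$$
By backward induction, it also gives $c_t\ge\min_iy_i$ whenever $x_0\ge\min_iy_i$. At a free node, Jensen's inequality yields
$$\widetilde{\mathbb E}_t[c_t/c_{t+1}]\ge\beta R\,(\beta R)^{-p/\sigma}=1/\gamma.\tag{3}$$

We define the marginal propensity to consume $m_t$ backward in time. At constrained nodes $m_t=1$. At free nodes,
$$\Lambda_t=R\,\widetilde{\mathbb E}_t[m_{t+1}/c_{t+1}],\qquad m_t=\frac{\Lambda_tc_t}{1+\Lambda_tc_t}.$$

When $(x_0,R,Q)$ depends on a parameter $\lambda$, a dot denotes the derivative in $\lambda$. We write $v_t=\dot c_t/c_t$ and $S_t=\partial_\lambda\log Q(i_1,\dots,i_t)$, with $S_0=0$. Finally, $\bar x=1/(1-\gamma)$.

## B Proof of Main Results

### B.1 Proof of Theorem 4.1

Consider the horizon-$T$ problem with $i_0\sim\pi$ and $x_0=y_{i_0}$. Let $A_T$ and $C_T$ be the averages of $\mathbb Ea_t$ and $\mathbb Ec_t$ over $0\le t\le T$, and put $Z_T=A_T-D$. Summing the budget constraints gives $C_T=L+(R-1)A_T$, so (1) holds for $(C_T,Z_T)$.

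Lemma B.1 below gives $(RA_T)'\ge-\Gamma C_T$. Also $(RD)'=-(1-\delta)D/(R-1+\delta)$. Using (1), we obtain for almost every $R\in(\underline R,1/\beta)$
$$(RZ_T)'+\Gamma\cdot(R-1)Z_T\ \ge\ D\left[\frac{1-\delta}{R-1+\delta}-\Gamma\,\frac{R-\underline R}{\alpha}\right]\ \gtrsim\ L.$$
The last step follows from (U) and compactness. Let
$$\Upsilon(R)=R\exp\int_{\underline R}^R\Gamma(r)\,\frac{r-1}{r}\,dr,$$
which is bounded above and away from zero. Then $(\Upsilon Z_T)'\gtrsim L$ almost everywhere. The function $Z_T$ is locally Lipschitz by Lemma C.1, and $Z_T\to Z$ by Lemma C.2. Integrating and letting $T\to\infty$ gives
$$\Upsilon(R_2)Z(R_2)-\Upsilon(R_1)Z(R_1)\gtrsim L\,(R_2-R_1),\qquad\underline R\le R_1<R_2<1/\beta.$$
Both claims follow. ∎

**Lemma B.1 (Slope of capital supply).** *For almost every $R$ with $q(R)<1$, we have $(RA_T)'\ge-\Gamma C_T$.*

*Proof.* Apply Lemma C.1 with $\lambda=\log R$. Then $\dot x_0=0$, $\dot x_{t+1}=R(a_t+\dot a_t)$ and $(Ra_t)'=a_t+\dot a_t$. Since $\Lambda_ta_t\le1$, at free nodes
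$$h_t\le(1-m_t)\big(\widetilde{\mathbb E}_th_{t+1}+1-1/\sigma\big).$$
Since $0\le1-m_t\le q$, backward induction gives $h_t\le\theta$.

If $\sigma\le1$, then $\theta=0$. Forward induction gives $\dot a_t=(1-m_t)\dot x_t-c_th_t\ge0$, which proves the lemma in this case.

Now let $\sigma>1$. Put $\kappa=(1-q)/q$ and
$$\xi_t=\frac{q\,(\dot x_t)_-}{c_t},\qquad\zeta_t=\frac{(a_t+\dot a_t)_-}{c_t},\qquad\tau_t=\theta-v_t.$$
Then $\xi_0=\zeta_T=0$ and $c_{t+1}\xi_{t+1}=\gamma c_t\zeta_t$. It suffices to show that $\sum_t\mathbb E[c_t\zeta_t]\le\Gamma\sum_t\mathbb Ec_t$. We use two facts.

- If $\xi_t>0$, then $v_t=m_t\dot x_t/c_t+h_t\le-\kappa\xi_t+\theta$. Hence $\tau_t\ge\kappa\xi_t$.
- If $\zeta_t>0$, the node is free, and $\dot a_t=\dot x_t-c_tv_t$ gives $\zeta_t\le v_t+\xi_t/q$. Equivalently, $\zeta_t-\xi_t\le\theta-(\tau_t-\kappa\xi_t)$.

Define the potential
$$F_t(z)=z^p\Big(\tau_t-\frac{p\kappa}{p+1}\,z\Big),\qquad\text{so that}\qquad F_t'(z)=pz^\sigma(\tau_t-\kappa z).$$
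By the first fact, $F_t(\xi_t)\ge0$.

*Change between dates.* At a free node, (11) gives $\tau_t-1/\sigma=\widetilde{\mathbb E}_t\tau_{t+1}$. Multiply this identity by $c_t\zeta_t^p$, and multiply (3) by $c_t\zeta_t^{p+1}$. Using $\beta R=\gamma^\sigma$ and $c_{t+1}\xi_{t+1}=\gamma c_t\zeta_t$, we get
$$c_t\zeta_t^p\Big(\tau_t-\frac1\sigma\Big)=\frac1\gamma\,\mathbb E_t\big[c_{t+1}\xi_{t+1}^p\tau_{t+1}\big],\qquad c_t\zeta_t^{p+1}\le\frac1\gamma\,\mathbb E_t\big[c_{t+1}\xi_{t+1}^{p+1}\big].$$
Both relations hold trivially at constrained nodes with $t<T$. Combining them, and using $\gamma<1$ and $F_{t+1}(\xi_{t+1})\ge0$, gives
$$c_tF_t(\zeta_t)-\frac1\sigma c_t\zeta_t^p\ \ge\ \mathbb E_t\big[c_{t+1}F_{t+1}(\xi_{t+1})\big].\tag{4}$$

*Change within a date.* We claim that
$$F_t(\zeta_t)-F_t(\xi_t)\le\frac{p\,\theta^2}{4}\,\zeta_t^\sigma.\tag{5}$$
If $\zeta_t\le\xi_t$, this holds because $F_t$ is nondecreasing on $[0,\xi_t]$. If $\zeta_t>\xi_t$, put $w=\tau_t-\kappa\xi_t$. On $[\xi_t,\zeta_t]$ we have $F_t'\le p\zeta_t^\sigma w_+$, and by the second fact this interval has length at most $\theta-w$. Since $w_+(\theta-w)\le\theta^2/4$, the claim follows.

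*Summation.* Take expectations in (4), sum over $t$, and use $\xi_0=\zeta_T=0$ and (5). The result is
$$\sum_t\mathbb E[c_t\zeta_t^p]\le\Gamma\sum_t\mathbb E[c_t\zeta_t^\sigma].$$
Consider the probability measure on nodes whose weights are proportional to probability times consumption. Under it, the last display gives $\|\zeta\|_p^p\le\Gamma\|\zeta\|_\sigma^\sigma\le\Gamma\|\zeta\|_p^\sigma$. Hence $\|\zeta\|_1\le\|\zeta\|_p\le\Gamma$, as required. ∎

### B.2 Proof of Theorem 4.4

We may assume that $\Pi$ and $\widehat\Pi$ are strictly positive. Indeed, we can mix both with a vanishing multiple of the uniform distribution and use the continuity in Lemma C.2.

Let $c$ and $\widehat c$ be the two consumption functions. Let $d_i$ be the supremum of $|c(x,i)-\widehat c(x,i)|$ over $\min_jy_j\le x\le\bar x$. Let $A^\circ$ be the mean stationary savings of a household that follows $\widehat c$ while its income follows $\Pi$.

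Along a common income path, Lemma C.2 gives $|a_t-a_t^\circ|\le d_{i_t}+\gamma|a_{t-1}-a^\circ_{t-1}|$. Hence $|A-A^\circ|\le\bar x\sum_i\pi_id_i$.

By the same lemma, stationary savings under $\widehat c$ are a sum over $k\ge0$ of functions of $(i_{-k},\dots,i_0)$ bounded by $\gamma^k$. The $\ell_1$ distance is at most twice the Hellinger distance, so Lemma C.3 gives
$$|A^\circ-\widehat A|\le4H\sum_{k\ge0}\gamma^k\sqrt{k+1}\lesssim H.$$
Since also $|L-\widehat L|\le2H$,
$$|Z-\widehat Z|\lesssim H+\sum_i\pi_id_i.\tag{6}$$

Let $H_t(i)$ be the Hellinger distance between the two laws of $(i_1,\dots,i_t)$ given $i_0=i$. By Lemma C.3, $\sum_i\pi_iH_t(i)^2\le9tH^2$.

*Part (a).* Lemma B.2 below and Jensen's inequality give
$$\sum_i\pi_id_i\lesssim\sum_{t\ge1}q^t(tH^2)^\nu\le(1-q)^{-2}H^{2\nu}.$$
As $H\le\sqrt2$ and $2\nu\le1$, the claim follows from (6).

*Part (b).* Put $B=\eta^{-(\sigma-\sigma_\star)}$ and $t_\eta=\lfloor\log\eta/\log\underline R\rfloor$. We have $q\le q(\underline R)$, $q(\underline R)>1$ and $q(\underline R)^{\sigma t_\eta}\le B$. Since $\beta=\underline R^{\,\sigma_\star-1}$, we also have $\beta^{t_\eta+1}\eta^{1-\sigma}\le B$. Apply Lemma B.3 with $s=t_\eta$, average over $\pi$, and sum the geometric series. This gives
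$$\sum_i\pi_id_i^2\lesssim V^{1/\sigma}+V,\qquad V=B\log(e/\eta)H^2.$$
The left side is at most $\bar x^2$, so it is $\lesssim V^{1/\sigma}$. The claim follows from (6) and the Cauchy–Schwarz inequality. ∎

**Lemma B.2.** *If $q<1$, then for $x\ge\min_jy_j$,*
$$|\log c(x,i)-\log\widehat c(x,i)|\le\frac{2p}{\sigma}\sum_{t\ge1}q^tH_t(i)^{2\nu}.$$

*Proof.* By Lemma C.2 it suffices to treat a finite horizon $T$. Let $Q$ and $\widehat Q$ be the two laws of the income path from $i$. Apply Lemma C.1 to the mixture $Q_\lambda=(1-\lambda)Q+\lambda\widehat Q$, holding $x_0=x$ and $R$ fixed. All expectations below are under $Q_\lambda$.

Put $\psi_t=S_t-\sigma h_t$. At constrained nodes $\psi_t=S_t$, and at free nodes (12) becomes
$$\psi_t=m_tS_t+(1-m_t)\widetilde{\mathbb E}_t\psi_{t+1}.$$
Moreover $\psi_0=-\sigma v_0$. Let $W_t=m_t\prod_{k<t}(1-m_k)$, so that $0\le W_t\le q^t$. Unrolling the recursion gives
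$$-\sigma v_0=\sum_{t=1}^T(\beta R)^t\,\mathbb E\big[(c_0/c_t)^\sigma W_tS_t\big].\tag{7}$$

The Euler inequality (2) controls only the moment of order $\sigma$ of $c_0/c_t$. The recursion for $m_t$ supplies one more order. Indeed,
$$m_t/c_t\ge(1-m_t)R\,\widetilde{\mathbb E}_t[m_{t+1}/c_{t+1}],$$
with equality at free nodes. Iterating gives
$$(\beta R)^t\,\mathbb E\big[(c_0/c_t)^pW_t\big]\le R^{-t}m_0\le R^{-t}.$$
By Hölder's inequality with exponents $p/\sigma$ and $p$, the $t$-th term of (7) is at most
$$R^{-t\sigma/p}\big((\beta R)^t\,\mathbb E[W_t|S_t|^p]\big)^{1/p}\le q^t\|S_t\|_p$$
in absolute value. Here we used $\beta R^{1-\sigma}=q^\sigma$.

On histories of length $t$, put $f=|Q-\widehat Q|/(Q+\widehat Q)\le1$. Then $\sum(Q+\widehat Q)f^2\le2H_t(i)^2$. It follows that
$$\sum(Q+\widehat Q)f^p\le2H_t(i)^{\min\{p,2\}},$$
using $f\le1$ when $p\ge2$ and Jensen's inequality when $p<2$. Now $S_t=(\widehat Q-Q)/Q_\lambda$ and $Q_\lambda\ge\min\{\lambda,1-\lambda\}(Q+\widehat Q)$. Therefore
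$$\|S_t\|_p\le2^{1/p}\min\{\lambda,1-\lambda\}^{-\sigma/p}H_t(i)^{2\nu}.$$
The right side integrates over $\lambda\in(0,1)$ to $2pH_t(i)^{2\nu}$. Since $v_0=\partial_\lambda\log c_0$, the lemma follows. ∎

**Lemma B.3.** *If $\sigma>1$ and $\min_jy_j\ge\eta>0$, then for every integer $s\ge0$,*
$$d_i^2\lesssim\sum_{1\le t\le s}q^tH_t(i)^{2/\sigma}+\eta^{1-\sigma}\sum_{t>s}\beta^tH_t(i)^2.$$

*Proof.* Again take a finite horizon. The two optimal plans from $(x,i)$ lie in the same convex feasible set. Adding their first-order optimality inequalities gives
$$(\widehat c_0^{\,-\sigma}-c_0^{-\sigma})(c_0-\widehat c_0)\le\sum_{t\ge1}\beta^t\sum_{i_1,\dots,i_t}\big(Qc_t^{-\sigma}-\widehat Q\,\widehat c_t^{\,-\sigma}\big)(c_t-\widehat c_t).\tag{8}$$

Consider a positive summand with $c_t>\widehat c_t$. It satisfies $\widehat Q/Q<(\widehat c_t/c_t)^\sigma\le\widehat c_t/c_t$. Its first factor is thus at most $(Q-\widehat Q)c_t^{-\sigma}$, and its second is at most $c_t(Q-\widehat Q)/Q$. So the summand is at most $fc_t^{1-\sigma}$, where
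$$f=\frac{(Q-\widehat Q)_+^2}{Q}\le\min\big\{Q,\ 4(Q^{1/2}-\widehat Q^{1/2})^2\big\}.$$
For $t\le s$, Hölder's inequality and (2) give
$$\beta^t\sum fc_t^{1-\sigma}\le\beta^t\big(4H_t(i)^2\big)^{1/\sigma}\big(\mathbb E_Qc_t^{-\sigma}\big)^{1-1/\sigma}\le q^t\big(4H_t(i)^2\big)^{1/\sigma}c_0^{1-\sigma}.$$
For $t>s$, we use $c_t\ge\eta$ to bound the same sum by $4\beta^t\eta^{1-\sigma}H_t(i)^2$. Summands with $c_t<\widehat c_t$ are handled symmetrically.

Suppose without loss of generality that $c_0\ge\widehat c_0$. The left side of (8) is then at least $\widehat c_0^{\,1-\sigma}(1-\widehat c_0/c_0)^2$. Divide by $\widehat c_0^{\,1-\sigma}$ and use $\widehat c_0\le c_0\le\bar x$. ∎

### B.3 Proof of the upper bounds in Theorems 4.2 and 4.3

We have
$$\mathbb EH(\Pi_M,\Pi)^2\le\sum_{\Pi_{ij}>0}\frac{\operatorname{Var}((\Pi_M)_{ij})}{\Pi_{ij}}\le\frac{n^2}{M}.$$
Since $\Pi$ is feasible in Step 1, the triangle inequality gives $\mathbb EH(\widehat\Pi,\Pi)^2\le4n^2/M$.

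Let $\Delta$ be the supremum of $|Z-\widehat Z|$ on $[\underline R+\iota,\overline R]$. There are three ways for the algorithm to stop.

- In Step 5, it returns a point with $|Z|\le\Delta+3/M$.
- If it returns $\overline R$ in Step 4, then $0\le Z(\overline R)\le\Delta+3/M$.
- If it returns $\underline R+\iota$ in Step 4, then $Z\ge-\Delta-3/M$ there, and (1) bounds $Z$ above by a constant times $\iota$.

In every case, $|Z(\widehat R)|\lesssim\Delta+\iota+1/M$.

If $\sigma<\sigma_\star$, then $\iota=0$ and $1-q\gtrsim1$ on $[\underline R,\overline R]$. Theorem 4.4(a) and Jensen's inequality give $\mathbb E\Delta\lesssim(n^2/M)^\nu$.

If $\sigma=\sigma_\star$, then $1-q\gtrsim\iota$ on the search interval, so $\mathbb E\Delta\lesssim\iota^{-2}(n^2/M)^\nu$. The choice of $\iota$ gives the claim when $M\ge n^2$. For $M<n^2$ it holds because $|Z|\lesssim1$.

If $\sigma>\sigma_\star$, Theorem 4.4(b) and Jensen's inequality give the bound in Theorem 4.3. ∎

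### B.4 Proof of the lower bounds in Theorems 4.2 and 4.3

In each case we build two processes with the same $y$ and apply Lemma C.4. Their excess supplies are denoted $Z_0$ and $Z_1$. As $\mathfrak R_M(0)$ is nonincreasing in $M$, it suffices to treat large $M$. If a population is divided between two closed classes of income states, its excess supply is the weighted average of theirs.

**Lemma B.4 (A cyclic economy).** *Let $R_\circ\in(\underline R,1/\beta)$. Suppose that $q(R_\circ)>1$, or that $R_\circ$ is sufficiently close to $1/\beta$. Then there is a deterministic cycle of positive incomes whose excess supply satisfies $Z^{\mathrm c}(R_\circ)>0$, and for which $(RZ^{\mathrm c})'$ is bounded between positive constants on $[\underline R,1/\beta)$.*

*Proof.* Take a cycle of length $N\ge2$, with income $1$ at date $0$ and income $\ell$ at dates $1,\dots,N-1$. Consider the plan $c_t=\gamma^tc_0$, with $c_0$ chosen so that $a_{-1}=a_{N-1}=0$. Its savings are smooth in $(R,\ell)$. At $\ell=0$ and for $t\le N-2$,
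$$Ra_t=\gamma^{t+1}\,\frac{\sum_{k=0}^{N-2-t}q^k}{\sum_{k=0}^{N-1}q^k}=R^{t+1}\,\frac{\sum_{k=t+1}^{N-1}q^k}{\sum_{k=0}^{N-1}q^k}>0.$$
The first fraction decreases in $q$ and the second increases in $q$. Using the first form when $\sigma\ge1$ and the second when $\sigma<1$, we see that $(Ra_t)'>0$ on $[\underline R,1/\beta]$.

By compactness, the positivity of $a_t$ and $(Ra_t)'$ persists for small $\ell>0$. The plan then satisfies the Euler conditions, so it is optimal. As $RD$ is decreasing, the claim about the derivative follows.

It remains to choose $N$. At $\ell=0$ we have $A/L=\sum_ta_t$. If $q>1$, then $R<1$, and this sum tends to $1/(1-R)$ as $N\to\infty$. That limit exceeds $D/L$ because $R>\underline R$. If $q<1$, the sum tends to $q/(1-\gamma)$, which exceeds $D/L$ near $1/\beta$. Choose $N$ large and then $\ell$ small. ∎

**The base economy for the rate bounds.** Fix $R_0<\overline R$ close to $1/\beta$, and take a cycle with $Z^{\mathrm c}(R_0)>0$. Put $\gamma_0=\gamma(R_0)$. Add a second class of households whose income alternates between $1$ and $\gamma_0$. The Euler conditions show that these households save nothing in the low state, and save
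$$a^0(R)=\frac{(\gamma-\gamma_0)_+}{R+\gamma}$$
in the high state. We can write
$$Ra^0=\frac{(\gamma-\gamma_0)_+}{1+q}=R\,\frac{q}{1+q}\Big(1-\frac{\gamma_0}{\gamma}\Big)_+.$$
This is nondecreasing in $R$, by the first form when $\sigma\ge1$ and the second when $\sigma<1$.

The excess supply $Z^{\mathrm a}$ of this class is negative at $R_0$. Choose $\omega\in(0,1)$ so that $Z_0=(1-\omega)Z^{\mathrm c}+\omega Z^{\mathrm a}$ vanishes at $R_0$. Then $Z_0$ is Lipschitz, $Z_0(\overline R)>0$, and
$$|Z_0(R)|\gtrsim|R-R_0|\qquad\text{on }[\underline R,1/\beta).\tag{9}$$

**The bound $M^{-1/2}$.** Replace $\omega$ by $\omega+kM^{-1/2}$. For a small constant $k$, the squared Hellinger distance is at most $1/(4M)$, and $Z_1(\overline R)>0$. On a fixed neighborhood of $R_0$ we have $|Z_1-Z_0|\gtrsim M^{-1/2}$. Together with (9), this gives $|Z_0|+|Z_1|\gtrsim M^{-1/2}$ everywhere.

**The bound $M^{-1/p}$.** Let $\varepsilon=1/(8M)$. In the alternating class, replace each visit to the low state, with probability $\varepsilon$, by a visit to a new state with income $\varepsilon$. The new state has zero mass in the base economy. The squared Hellinger distance is at most the $\ell_1$ distance, which is at most $2\varepsilon=1/(4M)$.

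Define the strictly decreasing function
$$\Psi(a)=\beta R\big[(1-\varepsilon)(\gamma_0+Ra)^{-\sigma}+\varepsilon(\varepsilon+Ra)^{-\sigma}\big]-(1-a)^{-\sigma}.$$
Let $a^\varepsilon(R)$ be its zero in $(0,1)$, or $0$ if $\Psi(0)\le0$. For $\varepsilon<\gamma_0$ we have $a^\varepsilon\ge a^0$. The terms involving $\varepsilon$ vanish uniformly when $a$ is bounded away from zero, so $a^\varepsilon\to a^0$ uniformly on $[\underline R,\overline R]$.

The strict inequality $\gamma(\gamma_0+Ra)<1-a$ holds at $a^0$, and hence at $a^\varepsilon$ for small $\varepsilon$. It gives the Euler inequality in both low states. The optimal plan therefore saves $a^\varepsilon$ in the high state and nothing otherwise. In particular, $Z_1(\overline R)>0$ for large $M$.

Take $a=k\varepsilon^{1/p}$ and $|R-R_0|\le k\varepsilon^{1/p}$, where $k\in(0,1)$. Recall that $\beta R_0\gamma_0^{-\sigma}=1$. For a constant $K$ independent of $k$, and for all small $\varepsilon$,
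$$\Psi(a)\ge K^{-1}k^{-\sigma}\varepsilon^{1/p}-K\big(k\varepsilon^{1/p}+\varepsilon\big).$$
Fix $k$ so small that the right side is positive for small $\varepsilon$. Then $a^\varepsilon(R)\ge k\varepsilon^{1/p}$, and for another constant $K'$,
$$Z_1(R)\ge\frac\omega2k\varepsilon^{1/p}-K'\big(|R-R_0|+\varepsilon\big).$$
Thus $Z_1\gtrsim\varepsilon^{1/p}$ within a small constant multiple of $\varepsilon^{1/p}$ of $R_0$. Elsewhere, (9) gives $|Z_0|\gtrsim\varepsilon^{1/p}$. These two constructions prove the lower bounds in Theorem 4.2(a) and (b).

**Above the threshold.** Let $b(\sigma-\sigma_\star)>1$ and $\eta=M^{-b}$. Constants may now depend on $b$. Choose $R_1\in(\underline R,1)$ close to $\underline R$, and $\rho<1$ close to $1$, so that
$$\mu:=\rho\beta R_1^{1-\sigma}>1,\qquad\chi:=\frac{\log\mu}{\log(1/\underline R)}>\frac1b.$$
This is possible because $\chi$ tends to $\sigma-\sigma_\star$ in that limit.

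Let $Z_0$ be the excess supply of a cycle from Lemma B.4 with $Z_0(R_1)>0$. It has a single zero $R_0\in(\underline R,R_1)$, and it is bounded away from zero outside any neighborhood of $R_0$. The incomes in the cycle exceed $\eta$ for large $M$.

For the second process, add a disaster state with income $\eta$. Each state of the cycle moves to it with probability $\varepsilon=k/M$. The disaster persists with probability $\rho$, and otherwise the household moves to a uniformly chosen state of the cycle. The stationary law has mass $\varepsilon/(\varepsilon+1-\rho)$ on the disaster and is uniform on the cycle. For a small constant $k$, the squared Hellinger distance is therefore at most $1/(4M)$. Since $\overline R\ge1$, we have $q(\overline R)<1$, and Theorem 4.4(a) gives $Z_1(\overline R)\to Z_0(\overline R)>0$. Both processes thus lie in $\mathcal P_n(\eta)$ for large $M$.

We now bound consumption as in Walsh (2026). Let $R\in[\underline R,R_1]$ and $t=\lfloor\log\eta/\log\underline R\rfloor$, so that $\eta\le R^t$. Stationary cash is at most $1/(1-R)$. From any state, the next $t$ periods are all disasters with probability at least $\varepsilon\rho^t$. On that event, $c_t\le(R^t+\eta)/(1-R)\le2R^t/(1-R)$. By (2),
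$$c_0^{-\sigma}\ge\varepsilon\,(\rho\beta R)^t\Big(\frac{2R^t}{1-R}\Big)^{-\sigma}\gtrsim\varepsilon\mu^t\gtrsim M^{b\chi-1}\longrightarrow\infty.\tag{10}$$
Mean consumption therefore tends to zero uniformly on $[\underline R,R_1]$. By (1), $Z_1$ converges uniformly there to $(R-\underline R)D/(\alpha(1-R))$, where $D$ is the demand in the cyclic economy. This limit is positive on a fixed neighborhood of $R_0$. Hence $|Z_0|+|Z_1|\gtrsim1$ everywhere.

This proves the lower bound in Theorem 4.3. Theorem 4.2(c) follows because $\mathcal P_n(\eta)\subseteq\mathcal P_n(0)$.

**Other losses and ergodic chains.** In each of the three constructions, $R_0$ is the only zero of $Z_0$. The function $Z_1$ has no zero within distance of order $M^{-1/2}$, $M^{-1/p}$ and $1$ of $R_0$, respectively. Lemma C.4 therefore gives the same bounds for the distance to the equilibrium set.

For each $M$, we may also mix both laws with a sufficiently small multiple of the uniform distribution. By Lemma C.2 this preserves the separation on $[\underline R,\overline R]$ up to a constant, and by convexity it does not increase $H^2$. The lower bounds thus hold even for strictly positive transition matrices. ∎

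## C Supporting Lemmata

**Lemma C.1 (Linearization).** *Consider the finite-horizon problem of Appendix A.*

*(i) We have $(1-q)_+\le m_t\le1$, and $\Lambda_ta_t\le1$ at free nodes.*

*(ii) Suppose that $(x_0,R,Q)$ is smooth in $\lambda$ on an open interval and that the support of $Q$ is fixed. Then the optimal plan is locally Lipschitz in $\lambda$. For almost every $\lambda$ we have $v_t=m_t\dot x_t/c_t+h_t$, where $h_t=\dot a_t=0$ at constrained nodes. At free nodes,*
$$v_t=\widetilde{\mathbb E}_t\Big[v_{t+1}-\frac{S_{t+1}-S_t}{\sigma}\Big]-\frac{\dot R}{\sigma R},\tag{11}$$
$$h_t=(1-m_t)\left(\widetilde{\mathbb E}_t\Big[h_{t+1}-\frac{S_{t+1}-S_t}{\sigma}\Big]+\frac{\dot R}{R}\Big(\Lambda_ta_t-\frac1\sigma\Big)\right).\tag{12}$$

*Proof.* (i) Clearly $0<m_t\le1$. We prove $m_t\ge1-q$ and $m_tx_t\le c_t$ by backward induction. Both hold at constrained nodes. At a free node with $q<1$, (3) gives $\Lambda_tc_t\ge R(1-q)/\gamma=(1-q)/q$, so $m_t\ge1-q$. For any $q$, we have $\Lambda_ta_t\le\widetilde{\mathbb E}_t[m_{t+1}x_{t+1}/c_{t+1}]\le1$. Hence $m_tx_t/c_t=\Lambda_t(c_t+a_t)/(1+\Lambda_tc_t)\le1$.

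(ii) Regard savings at the nonterminal nodes as a vector in a fixed orthant. Consumption is an injective affine function of this vector. The objective is therefore smooth, with negative definite Hessian, wherever consumption is positive. Its unique maximizer has positive consumption and is continuous in $\lambda$. Adding the first-order inequalities at two nearby values of $\lambda$, and using local strong concavity, gives the Lipschitz property.

Fix a point of differentiability. If $a_t=0$, then $\dot a_t=0$ because $a_t\ge0$ for all $\lambda$. So $v_t=\dot x_t/c_t$. If $a_t>0$, the Euler equality holds nearby, and its logarithmic derivative is (11). Substitute into (11) the inductive formula for $v_{t+1}$, together with
$$\dot x_{t+1}=R(\dot x_t-c_tv_t)+\dot Ra_t.$$
Solving for $v_t$ gives the stated formula, with $h_t$ as in (12). ∎

We use the following standard facts about the infinite-horizon problem with positive incomes and $\beta R<1$. The Euler equation operator is a contraction of modulus $\beta R$ in the uniform distance between marginal utilities (Li and Stachurski, 2014). The argument uses only monotonicity in cash and applies to any $P$. Its iterates from $c(x,i)=x$ are the finite-horizon consumption functions, and its fixed point is the optimal one. By strict concavity, a bounded feasible plan that satisfies the Euler conditions, with consumption bounded away from zero, is the unique optimal plan.

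**Lemma C.2 (Stationary supply).** *Let $g(x,i)=x-c(x,i)$ be optimal savings.*

*(i) The map $a\mapsto g(Ra+y_i,i)$ is $\gamma$-Lipschitz, and the set $\{x\le\bar x\}$ is invariant.*

*(ii) The stationary law of savings is unique given $\Pi$. Stationary savings at date $0$ are a sum over $k\ge0$ of functions of $(i_{-k},\dots,i_0)$ bounded by $\gamma^k$.*

*(iii) Finite-horizon policies converge uniformly on $[\min_jy_j,\bar x]$, and $A_T\to A$. For fixed $y$, the supply $A$ is jointly continuous in $(R,\pi,P)$.*

*Proof.* The contraction property gives uniform convergence of the policies on bounded subsets of $[\min_jy_j,\infty)$, locally uniformly in $(R,P)$. So $g$ is jointly continuous in $(x,R,P)$.

Lemma C.1 with $\lambda=x_0$ shows that finite-horizon savings have slope $1-m_0\in[0,q]$ in cash. They vanish as cash tends to zero. Passing to the limit gives the Lipschitz constant $Rq=\gamma$ and the bound $x_{t+1}\le\gamma x_t+1$. This proves (i).

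Let $a^{(k)}$ be the date-$0$ savings of a household that enters date $-k$ with no assets, and put $a^{(-1)}=0$. By (i), $|a^{(k)}-a^{(k-1)}|\le\gamma^k$. The limit of $a^{(k)}$ is stationary, and any other initial assets are forgotten at rate $\gamma$. This proves (ii), and the same series gives the continuity of $A$.

Finally, couple the horizon-$T$ plan to the stationary plan along the same incomes. Their distance at date $t$ is at most $\gamma$ times their previous distance, plus the uniform error of the policy with $T-t$ periods remaining. Averaging over $t$ gives $A_T\to A$. ∎

**Lemma C.3 (Hellinger distance along paths).** *Let $t\ge1$ and $H=H(\Pi,\widehat\Pi)$. The stationary laws of $(i_0,\dots,i_t)$ under $\Pi$ and $\widehat\Pi$ are within Hellinger distance $2\sqrt t\,H$. Moreover, $\sum_i\pi_iH_t(i)^2\le9tH^2$.*

*Proof.* The average $\overline\Pi=(\Pi+\widehat\Pi)/2$ has equal marginals. By the chain rule and stationarity, the Kullback–Leibler divergence of the path law of $\Pi$ from that of $\overline\Pi$ is at most
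$$t\,\mathrm{KL}(\Pi\,\|\,\overline\Pi)\le\frac t2\sum_{i,j}\frac{(\Pi_{ij}-\widehat\Pi_{ij})^2}{\Pi_{ij}+\widehat\Pi_{ij}}\le tH^2.$$
The same holds for $\widehat\Pi$. Squared Hellinger distance is at most Kullback–Leibler divergence, so the triangle inequality gives the first claim. Replacing the initial law $\widehat\pi$ by $\pi$ moves the second path law by $H(\pi,\widehat\pi)\le H$. This gives the second claim. ∎

**Lemma C.4 (Le Cam's two-point bound).** *Suppose that $H(\Pi_0,\Pi_1)^2\le1/(4M)$, and that two nonnegative losses satisfy $\ell_0(R)+\ell_1(R)\ge\Delta$ for all $R\in[\underline R,\overline R]$. Then every estimator satisfies $\max_{j\in\{0,1\}}\mathbb E_j\,\ell_j(\widehat R)\ge\Delta/4$.*

*Proof.* The total variation distance between the two sample laws is at most $\sqrt M\,H(\Pi_0,\Pi_1)\le1/2$. Their common part therefore has mass at least $1/2$, so the two risks sum to at least $\Delta/2$. ∎
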